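# Dice Are the Only Obstruction: The Sample Complexity of Learning with Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many examples does it take to learn a class to loss $z$ under a given cost matrix? We show that one shattering parameter answers this question for every class, cost and $z$, up to factors polylogarithmic in the size of the matrix and polynomial in the inverse accuracy. The *dice dimension* is the largest number of points at which the class freely combines sets of labels on which no random guess attains loss $z$.

For a $k\times k$ cost and dice dimension $d$, loss $z+\gamma$ is attainable from $O(d\log^2k/\gamma^3)$ examples. The factor $\log^2 k$ is necessary, in contrast to the factor $\log k$ that suffices for the 0-1 loss. For the list learners that underlie generalized boosting, we show that the worst-case sample complexity at error $\epsilon$ is $\Theta(d\log^2k/(\gamma^2\epsilon))$. The characterization extends to agnostic, noisy and multi-objective learning. It also has a computational counterpart: efficient learning under any cost is equivalent to efficiently refuting labels rolled by dice.

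**Keywords:** Cost-sensitive learning, sample complexity, zero-sum games, list learning, boosting, refutation.

## 1 Introduction

A predicted ranking, translation or program is seldom simply right or wrong. It is scored by a graded cost, and the realistic goal is some level of loss above zero. The labels in such tasks are long strings, so their number $k$ is exponential in their length. A useful theory must therefore allow any cost and any target level, and may depend on $k$ only through $\log k$.

Bressan et al. (2024) identified the relevant levels. Every set $J$ of labels defines a zero-sum game, whose value $V_J$ is the loss that a die can ensure when the true label is known to lie in $J$. Any learner can be boosted down to the nearest such value, and in general no further. Bressan et al. (2025) then determined which levels a given class can attain, using one dimension for each set $J$.

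These characterizations separate finite from infinite sample complexity. On a domain such as $\{0,1\}^n$ every class has finite sample complexity, and the issue is whether it is polynomial or exponential. For the 0-1 loss the Natarajan dimension settles this. We ask:

> *Which parameter of a class determines how many examples are needed to attain a given loss, whatever the cost?*

There is an obvious lower bound. Suppose that at $d$ points an adversary can roll independent dice, each too unpredictable for loss $z$, and that every outcome agrees with some concept. Then the learner must observe a fraction of those points. We prove that this no-free-lunch argument is always nearly tight, and we determine how much it can lose.

- *Cost-sensitive losses.* The largest such $d$ determines the sample complexity of every class under every cost, up to polylogarithmic factors at any fixed accuracy (Theorem A).
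- *Tightness.* For a cost with $K$ predictions and $k$ labels, the worst-case gap is $\Theta(\log k\log K)$. For list learners, our bound is tight in all five of its parameters (Theorem B).
- *Noise and multiple objectives.* Analogous dimensions govern agnostic, noisy and multi-objective learning (Theorem C).
- *Efficiency.* Learning and refuting dice reduce to each other. Hence a yes/no consistency oracle yields an efficient learner for every attainable guarantee (Theorem D).

One exponent remains open. For ordinary learners, as opposed to list learners, the worst-case dependence on the accuracy lies between $\gamma^{-2}$ and $\gamma^{-3}$.

**Organization of the manuscript.** Section 2 states the results, and Sections 3 to 6 prove Theorems A to D in order. Appendix A discusses earlier work and the origins of the techniques.

## 2 Main Results

Let $\mathcal X$ be a countable domain, let $\mathcal Y=[k]$ with $k\ge2$, and let $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ be nonempty. Predictions come from a set $\mathcal A\supseteq\mathcal Y$ of size $K$. A *cost* is a function $w:\mathcal A\times\mathcal Y\to[0,1]$ with $w(y,y)=0$, extended bilinearly to distributions, which we call *dice*. The case $K=k$ is the setting of Bressan et al. (2024). Any matrix with a zero in each column can be put in our form by duplicating rows.

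The *risk* of a die $q\in\Delta_{\mathcal Y}$ is $V(q)=\min_a w(a,q)$. The *value* of a set $J\subseteq\mathcal Y$ is
$$V_J=\min_{p\in\Delta_{\mathcal A}}\max_{y\in J}w(p,y)=\max_{q\in\Delta_J}V(q),$$
where the second equality is the minimax theorem. We set $V_\emptyset=0$. Throughout, $z\ge0$ and $\gamma,\epsilon\in(0,1)$.

A learner receives i.i.d. points from an unknown distribution $\mathcal D$, labeled by an unknown $f\in\mathcal F$. We consider two sample complexities, both worst-case over $f$ and $\mathcal D$.

- $m(z)$ is the least sample size from which some learner outputs $h:\mathcal X\to\Delta_{\mathcal A}$ whose loss $L(h)=\mathbb E_{x\sim\mathcal D}\,w(h(x),f(x))$ has expectation at most $z$.
- $m_{\rm list}(z,\epsilon)$ is the least sample size from which some learner outputs $\mu:\mathcal X\to2^{\mathcal Y}$, with $V_{\mu(x)}\le z$ for all $x$, whose error $\Pr_{x\sim\mathcal D}[f(x)\notin\mu(x)]$ has expectation at most $\epsilon$.

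The second notion is the expectation form of the $(w,z)$-list learner of Bressan et al. (2024), which is what their boosting algorithm produces. Predicting with the minimax die of each list gives
$$m(z+\epsilon)\le m_{\rm list}(z,\epsilon).\tag{1}$$
Averaging $O(\gamma^{-2}\log(1/\delta))$ independent runs turns expected loss $z$ into loss $z+\gamma$ with probability $1-\delta$.

### 2.1 Cost-sensitive losses

**Definition 1 (Dice dimension).** A *box* consists of distinct points $x_1,\dots,x_d$ and sets $J_1,\dots,J_d\subseteq\mathcal Y$, called its *sides*. The class $\mathcal F$ *contains* the box if every element of $J_1\times\dots\times J_d$ equals $(f(x_1),\dots,f(x_d))$ for some $f\in\mathcal F$. The *dice dimension* $d(z)$ is the supremum of the number of points in a box contained in $\mathcal F$ whose sides all have value greater than $z$.

For the 0-1 loss and $z<1/2$, this is the Natarajan dimension. For larger $z$ it gives the list versions of that dimension.

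**Theorem A (Sample complexity under any cost).** *For every cost and every class:*

1. $m(z)\ge\gamma\, d(z+\gamma)$.
2. $\displaystyle m_{\rm list}(z+\gamma,\epsilon)\le\frac{4d(z)}{\epsilon}\Bigl(\Bigl\lceil\frac{\ln K}{2\gamma^2}\Bigr\rceil\ln k+\ln\frac4\epsilon\Bigr)$.
3. $\displaystyle m(z+\gamma)=O\Bigl(\frac{d(z)\ln k\ln K}{\gamma^3}\Bigr)$.

In particular, suppose that labels and predictions have $\mathrm{poly}(n)$ bits. Then $m(z+\gamma)$ is polynomially bounded in $n$ and $1/\gamma$ if and only if $d(z+\gamma)$ is. The lower bound also holds for learners that know $\mathcal D$ and query labels adaptively. So under no cost can these powers make an intractable sample size polynomial.

It matters that the sides of a box may differ. The $J$-cube dimension of Bressan et al. (2025) corresponds to boxes whose sides all equal $J$, and these dimensions do not determine the sample complexity within polylogarithmic factors. To see this, take the 0-1 loss and let $\mathcal X$ consist of the two-element subsets of $\mathcal Y$. The classes $\{\min,\max\}$ and $\{f: f(x)\in x\text{ for all }x\}$ have the same $J$-cube dimension for every $|J|\ge2$. The first is learned from one example, while the second needs $\Omega(k^2)$ examples for loss $1/4$.

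### 2.2 Tightness

One might expect the product of two logarithms to be an artifact of the proof. The next theorem shows that it is necessary.

**Theorem B (Matching lower bound).** *There are absolute constants $c,c_0,k_0>0$ with the following property. Let $K\ge k\ge k_0$, $d\ge1$, $\gamma\le c$ and $\ln K\le\gamma^2k^c$, and put $z=\frac12-2\gamma$. Then there are a $\{0,1\}$-valued cost and a class with $d(z)\le d$ such that*
$$m(z+\gamma)\ge c_0\frac{d\ln k\ln K}{\gamma^2},\qquad m_{\rm list}(z+\gamma,\epsilon)\ge c_0\frac{d\ln k\ln K}{\gamma^2\epsilon}\quad\text{for all }\epsilon\le\tfrac1{50}.$$

In this range, and for $\epsilon\ge1/k$, the worst-case list sample complexity over all problems with $d(z)\le d$ is therefore
$$\Theta\Bigl(\frac{d\,\ln k\,\ln K}{\gamma^2\epsilon}\Bigr).$$
The slack $\gamma$ cannot be removed. Taking $K=k$ and $\gamma=k^{-c/3}$ gives a level $z'$ with $d(z')\le1$ and $m_{\rm list}(z',1/50)=k^{\Omega(1)}$.

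### 2.3 Noise and multiple objectives

A *noise model* assigns to each $t\in\mathcal Y$ a finite nonempty set $\mathcal N_t\subseteq\Delta_{\mathcal Y}$. The label of $x$ is drawn from an arbitrary, $x$-dependent distribution in the convex hull of $\mathcal N_{f(x)}$. Random classification noise and Massart noise are examples. Agnostic learning is the case where each $\mathcal N_t$ consists of all point masses.

Measure $L$ against the noisy labels, and let $m^{\mathcal N}(z)$ be the least sample size that ensures $\mathbb E L(h)\le L(f)+z$. Define $d^{\mathcal N}(z)$ as in Definition 1, using the values
$$V^{\mathcal N}_J=\min_{p\in\Delta_{\mathcal A}}\ \max_{t\in J,\ \nu\in\mathcal N_t}\bigl(w(p,\nu)-w(t,\nu)\bigr).$$

For costs $w_1,\dots,w_r$ and $\boldsymbol z\in[0,1]^r$, without noise, let $m(\boldsymbol z)$ be the least sample size that ensures expected $w_i$-loss at most $z_i$ for all $i$. Let $d(\boldsymbol z)$ be the supremum, over $\alpha\in\Delta_r$, of the dice dimension for the cost $\sum_i\alpha_iw_i$ at level $\sum_i\alpha_iz_i$.

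**Theorem C (Noisy and multi-objective learning).** *For every class,*
$$m^{\mathcal N}(z)\ge\frac\gamma2\,d^{\mathcal N}(z+\gamma),\qquad m^{\mathcal N}(z+\gamma)=O\Bigl(\frac{d^{\mathcal N}(z)\ln^2k\ln K}{\gamma^5}\Bigr),$$
$$m(\boldsymbol z)\ge\gamma\,d(\boldsymbol z+\gamma\mathbf 1),\qquad m(\boldsymbol z+\gamma\mathbf 1)=O\Bigl(\frac{(d(\boldsymbol z)+1)\ln k\ln K\ln 2r}{\gamma^5}\Bigr).$$

We do not claim that these exponents are optimal.

### 2.4 Efficient learning

**Definition 2 (Refuter).** A *$z$-refuter with $n$ examples* is a randomized algorithm that reads $(x_i,y_i)_{i\le n}$ and satisfies the following for all $x_1,\dots,x_n$.

- It accepts with probability at least $2/3$ if the labels agree with some $f\in\mathcal F$.
- It accepts with probability at most $1/3$ if the $y_i$ are drawn independently from any dice $q_i$ with $V(q_i)\ge z$.

**Theorem D (Learning is equivalent to refuting dice).** *For every cost and every class:*

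1. *A $z$-refuter with $n$ examples yields a learner with expected loss at most $z+\gamma$ that uses $O(n^3\ln k/\gamma^3)$ examples.*
2. *A learner with expected loss at most $z$ from $m$ examples yields a $(z+\gamma)$-refuter with $O((m+1)/\gamma^4)$ examples.*
3. *Testing whether a sample agrees with some concept is a $(z+\gamma)$-refuter with $O((d(z)+1)\ln k\ln K/\gamma^3)$ examples.*

*Both reductions, including the evaluation of the learned hypothesis, use a number of arithmetic operations and oracle calls polynomial in the sample size, $K$ and $1/\gamma$.*

By items 1 and 3, a consistency oracle suffices to attain loss $z+\gamma$ from $\mathrm{poly}(d(z),\log K,1/\gamma)$ examples in time $\mathrm{poly}(d(z),K,1/\gamma)$.

## 3 Cost-Sensitive Learning

We first prove a list-learning theorem for an arbitrary family of forbidden sets. We then show that every cost admits a small such family.

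### 3.1 Predicting with a random box

Let $\mathcal J$ be a nonempty family of subsets of $\mathcal Y$, each of size at least two. Call a list *free* if no member of $\mathcal J$ is a subset of it.

**Theorem 3.** *Suppose every box contained in $\mathcal F$ with all sides in $\mathcal J$ has at most $d$ points. Let $n\ge\frac{4d}{\epsilon}\ln\frac{4|\mathcal J|}{\epsilon}$ be a positive integer.*

1. *For all $x_1,\dots,x_n$ and $f\in\mathcal F$, Algorithm 1 with $y_t=f(x_t)$ outputs free lists satisfying $\sum_{t}\Pr[y_t\notin\Lambda_t]\le\epsilon n$.*
2. *From $n-1$ examples one can learn a list function with free lists and expected error at most $\epsilon$.*

Fix $x_1,\dots,x_n$ and let $G=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$, viewed as a class on $[n]$. In this subsection all boxes have their sides in $\mathcal J$. The box with no points is contained in exactly the nonempty classes.

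> **Algorithm 1: Predicting with a random box (round $t$)**
>
> 1. Let $G_t$ consist of the members of $G$ that begin with $y_1,\dots,y_{t-1}$.
> 2. Draw $B$ uniformly from the boxes on subsets of $\{t+1,\dots,n\}$ that $G_t$ contains.
> 3. Let $\Lambda(B)$ be the set of labels $y$ such that $\{g\in G_t:g_t=y\}$ contains $B$.
> 4. Output $\Lambda_t=\Lambda(B)$ if this list is free, and $\Lambda_t=\emptyset$ otherwise.

*Proof of Theorem 3.* Let $\Phi_t$ count the boxes on subsets of $\{t,\dots,n\}$ that $G_t$ contains, so that $\Phi_{n+1}=1$.

In round $t$, let $b$ be the number of boxes from which $B$ is drawn. Among them, let $u$ have $\Lambda(B)$ not free, and let $e$ have $\Lambda(B)$ free and containing $y_t$. The probability of a miss is $\delta_t=1-e/b$.

If $\Lambda(B)\supseteq J$ for some $J\in\mathcal J$, then $G_t$ contains the box obtained from $B$ by adding the side $J$ at $t$. Distinct boxes $B$ give distinct extensions, so $\Phi_t\ge b+u$. The boxes counted by $\Phi_{t+1}$ are those with $y_t\in\Lambda(B)$, so $\Phi_{t+1}\le e+u$. Since $u\le b$,
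$$\frac{\Phi_{t+1}}{\Phi_t}\le1-\frac{b-e}{b+u}\le1-\frac{\delta_t}2.$$
Multiplying over $t$ gives $\sum_t\delta_t\le2\ln\Phi_1$.

Sides have at least two elements, so a box contained in $G$ cannot use two indices with the same point. It therefore uses at most $d$ indices. If $d=0$, then $\Phi_1=1$. Otherwise put $v=n/d$. Then
$$\ln\Phi_1\le\ln\sum_{j\le d}\binom nj|\mathcal J|^j\le d\,(1+\ln v+\ln|\mathcal J|).$$
Using $1+\ln v\le\epsilon v/4+\ln(4/\epsilon)$, we obtain
$$2\ln\Phi_1\le\epsilon n/2+2d\ln(4|\mathcal J|/\epsilon)\le\epsilon n.$$
This proves item 1.

For item 2, draw $t$ uniformly from $[n]$. To define $\mu(x)$, insert $x$ at position $t$ among the $n-1$ training points and run round $t$ of the algorithm. For $x\sim\mathcal D$, the resulting sequence is i.i.d. and independent of $t$. The expected error is thus $\frac1n\sum_t\mathbb E\delta_t\le\epsilon$. ∎

### 3.2 Small witnesses

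The next lemma is the sparse-strategy argument of Althöfer (1994) and of Lipton and Young (1994).

**Lemma 4.** *Consider a finite zero-sum game in which the minimizer has $K$ rows and the payoffs lie in an interval of length $\rho$. Some set of at most $h=\lceil\rho^2\ln K/(2\gamma^2)\rceil$ columns retains the value of the game up to $\gamma$.*

*Proof.* Draw $h$ columns independently from an optimal strategy of the maximizer. By Hoeffding's lemma, the expected maximum over rows of the mean payoff minus the empirical payoff is at most $\rho\sqrt{\ln K/(2h)}\le\gamma$. Some draw achieves this bound. ∎

### 3.3 Proof of Theorem A

*First item.* Take a box on $x_1,\dots,x_d$ whose sides have value greater than $z+\gamma$. Choose dice $q_i\in\Delta_{J_i}$ with $V(q_i)=V_{J_i}$. Roll $y_i\sim q_i$ independently, choose a concept with these labels, and let $\mathcal D$ be uniform on the $d$ points.

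The event that $x_i$ is unobserved, and the learner's view on that event, do not depend on $y_i$. So a learner that observes at most $m$ labels has expected loss at least
$$\frac1d\sum_iV_{J_i}\Pr[x_i\text{ is unobserved}]>z+\gamma-\frac md.$$
Loss $z$ therefore requires $m>\gamma d$.

*Second item.* Let $h=\lceil\ln K/(2\gamma^2)\rceil$ and
$$\mathcal J=\{J:|J|\le h,\ V_J>z\}.\tag{2}$$
This family has at most $k^h$ members and contains no singleton. By Lemma 4, every set of value greater than $z+\gamma$ includes a member of $\mathcal J$. Hence free lists have value at most $z+\gamma$. If $\mathcal J$ is empty, the constant list $\mathcal Y$ suffices. Otherwise apply Theorem 3 with the least admissible $n$.

*Third item.* Apply the second item with slack $\gamma/2$ and error $\gamma/2$, and use (1). ∎

## 4 A Matching Lower Bound

In the class constructed below, a concept hides $n\approx\ln K/\gamma^2$ symmetric sign matrices of order $N\approx\ln k$. Each label reveals a constant number of rows, so about $nN$ examples are needed to see a constant fraction of the entries.

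The cost forces every set of large value to disagree with itself about many entries. Since the matrices are symmetric, any two such sets then contain a pair of contradictory labels. So no two of them form a box.

### 4.1 The construction

Fix $c=10^{-9}$, $R=10^8$ and $P=2R^2+1$. Put
$$b=\Bigl\lfloor\frac{\ln K}{200R\gamma^2}\Bigr\rfloor,\quad n=Rb,\quad N=\Bigl\lfloor\frac{\log_2k}{2P}\Bigr\rfloor,\quad T_1=\Bigl\lceil\frac{100}{\gamma^2}\Bigr\rceil,\quad T_2=\Bigl\lceil\frac{200c}{\gamma^2}\Bigr\rceil.$$
We take $k$ larger than an absolute constant, and $o(1)$ refers to $k\to\infty$, uniformly in the other parameters. The hypotheses of Theorem B give
$$\frac{\ln K}{400}\le\gamma^2n\le\frac{\ln K}{200},\qquad\gamma^{-2}\le n\le k^c,\qquad K^{T_2}\le e^{n/1000}.\tag{3}$$
The last inequality uses $T_2\le400c/\gamma^2$.

**Lemma 5.** *Let $b'\le n$, and draw $\lceil n^3e^{100\gamma^2b'}\rceil$ independent uniform vectors from $\{\pm1\}^n$. With probability $1-o(1)$, for every $\tau\in\{0,\pm1\}^n$ with at most $b'$ nonzero entries, their convex hull contains a vector within $\gamma$ of $10\gamma\tau$ in every coordinate.*

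*Proof.* Fix $\tau$. The product distribution $\pi$ on $\{\pm1\}^n$ with mean $10\gamma\tau$ has density $\rho(a)=\prod_s(1+10\gamma\tau_sa_s)$ with respect to the uniform one, and $\mathbb E_\pi\rho\le e^{100\gamma^2b'}$. For $H=8e^{100\gamma^2b'}/\gamma$, Markov's inequality gives $\pi(\rho>H)\le\gamma/8$.

Keep each drawn vector $a$ with probability $\rho(a)/H$ if $\rho(a)\le H$, and discard it otherwise. Each draw is kept with probability at least $1/(2H)$. The kept vectors are i.i.d. from $\pi$ conditioned on $\rho\le H$, whose mean is within $\gamma/4$ of $10\gamma\tau$ in every coordinate.

The expected number kept is at least $n^3\gamma/16\ge32n/\gamma^2$. By Chernoff's bound, at least $16n/\gamma^2$ are kept, except with probability $e^{-4n}$. By Hoeffding's inequality, their average is then within $\gamma/2$ of its mean in every coordinate, except with probability $2ne^{-2n}$. Take a union bound over the at most $3^n$ vectors $\tau$. ∎

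**Lemma 6.** *There are families $\mathcal S,\mathcal G$ of vectors in $\{\pm1\}^n$ and maps $\Gamma_1,\dots,\Gamma_P:[n]\to[n]$, with $\Gamma_1$ the identity, such that:*

- *(a) $|\mathcal S|,|\mathcal G|\le2n^3\sqrt K$ and $(|\mathcal S|+1)^{T_1}\le e^{n/1000}$.*
- *(b) The conclusion of Lemma 5 holds for $\mathcal S$ with $b'=b$, and for $\mathcal G$ with $b'=n$.*
- *(c) Every vector in $\mathcal S$ has average entry at least $-\gamma/2$. Every sum of $T_1$ members of $\mathcal S\cup\{0\}$, with repetitions allowed, is nonnegative in at least $n/3$ coordinates.*
- *(d) For all $B,B'\subseteq[n]$ of size at least $b$, some $\Gamma_t(B')$ meets $B$.*

*Proof.* Draw $\mathcal S$ and $\mathcal G$ as in Lemma 5, so that (b) holds with probability $1-o(1)$. The size bounds in (a) follow from (3). Since $\ln n\le c\ln K\le400c\gamma^2n$,
$$\ln(|\mathcal S|+1)\le4\ln n+100\gamma^2n/R\le3\cdot10^{-6}\gamma^2n.$$
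Together with $T_1\le101/\gamma^2$, this completes (a).

A uniform vector has average below $-\gamma/2$ with probability at most $e^{-\gamma^2n/8}$. A fixed sum of drawn vectors has independent symmetric coordinates. So fewer than $n/3$ of them are nonnegative with probability at most $e^{-n/18}$. Union bounds give (c) with probability $1-o(1)$.

Finally, let $\Gamma_2,\dots,\Gamma_P$ be independent uniformly random maps. A fixed pair violates (d) with probability at most $(1-1/R)^{b(P-1)}\le e^{-2n}$, and there are at most $4^n$ pairs. ∎

**The cost.** Identify $\mathcal Y_0=[n]\times\{\pm1\}^{P\times N}$ with a subset of $\mathcal Y$. Its size is at most $k^c\sqrt k\le k/2$. We call $s$ the *index* of the label $(s,v)$.

The *special* predictions are the vectors $a\in\mathcal S$ and the pairs $(j,g)\in[N]\times\mathcal G$. There are at most $K/2$ of them, so we may identify them with distinct elements of $\mathcal A\setminus\mathcal Y_0$. Writing $\sigma=2w-1$, set
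$$\sigma\bigl(a,(s,v)\bigr)=a_s,\qquad\sigma\bigl((j,g),(s,v)\bigr)=g_s\,v_{1,j}.$$
All other entries of $w$ are those of the 0-1 loss. In particular $w(y,y)=0$ for all $y\in\mathcal Y$.

**The class.** A *block* is a copy of $[N]\times\mathbb N$, and its point $(i,u)$ has *type* $i$. A concept on a block is specified by symmetric matrices $\xi^1,\dots,\xi^n\in\{\pm1\}^{N\times N}$ and an arbitrary index in $[n]$ for each point. A point of type $i$ and index $s$ receives the label $(s,v)$, where
$$v_{t,j}=\xi^{\Gamma_t(s)}_{ij}.$$
The domain consists of $d$ blocks, labeled independently, and one point $x_0$ with a fixed label.

### 4.2 The dimension is small

**Lemma 7.** *For $z=\frac12-2\gamma$, the class satisfies $d(z)\le d$.*

*Proof.* Let $J\subseteq\mathcal Y_0$ and $j\in[N]$. Call an index $s$ *$j$-split* if both values of $v_{1,j}$ occur among the labels $(s,v)\in J$. We claim that $V_J\le z$ whenever at most $b$ indices are $j$-split.

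Let $\tau_s=-1$ on split indices, and $\tau_s=0$ elsewhere. Let $\tau'_s=-v_{1,j}$ if $s$ is not split and $(s,v)\in J$, and $\tau'_s=0$ for all other $s$. By (b), there are mixtures $\bar a$ of $\mathcal S$ and $\bar g$ of $\mathcal G$ within $\gamma$ of $10\gamma\tau$ and $10\gamma\tau'$, respectively. Play each mixture with probability $1/2$, pairing the second with $j$. Every $(s,v)\in J$ then has signed cost
$$\tfrac12(\bar a_s+\bar g_sv_{1,j})\le\tfrac12(-10\gamma+2\gamma)=-4\gamma.$$
This proves the claim.

Suppose now that a box contained in the class has two points in one block, of types $i$ and $j$ (possibly equal), with sides $J$ and $J'$ of value greater than $z$. By the claim, $J$ has more than $b$ indices that are $j$-split, and $J'$ uses more than $b$ indices.

By (d), there are $(s',v')\in J'$ and $t$ such that $s=\Gamma_t(s')$ is $j$-split in $J$. Choose $(s,v)\in J$ with $v_{1,j}=-v'_{t,i}$. A concept taking both labels would have $\xi^s_{ij}=-\xi^s_{ji}$, which is impossible.

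So the box has at most one point per block. It cannot use $x_0$, which has only one possible label. ∎

### 4.3 Proof of Theorem B

Let $\lambda\in(0,1]$ and consider any sample size
$$m\le\frac{c\,ndN}{2P\lambda}.\tag{4}$$
Let $\mathcal D$ put mass $1-\lambda$ on $x_0$. Spread the remaining mass uniformly over the first $W$ points of each type in each block, where $W$ is sufficiently large. Draw all matrices and indices of the target independently and uniformly.

Condition on the test point having type $i$ in a given block, and consider only that block. Let $U_j$ be the set of all $\Gamma_t(s')$, where $t\in[P]$ and $s'$ is the index of a training point of type $j$. The sample reveals the entry $\xi^s_{ij}$ exactly when $s\in U_i\cup U_j$.

Let $\mathcal E$ be the event that the test point is not a training point and that $|U_j|\le cn$ for all $j$. Each type has at most $cn/(2P)$ training points in expectation. So some $U_j$ is too large with probability at most $Ne^{-cn/(6P)}$, which is at most $\gamma/4$ because $N/\gamma\le400n$. For large $W$ we get $\Pr[\mathcal E]\ge1-\gamma/2$.

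Now fix the points and the training indices so that $\mathcal E$ holds. The matrices and the index $s$ of the test label are still independent and uniform. Let $\varphi(s,v)$ be the label obtained by negating every $v_{t,j}$ with $\Gamma_t(s)\notin U_i\cup U_j$. The involution $\varphi$ preserves the conditional law of the test label given the sample and $s$, because it corresponds to negating all unrevealed entries.

For a possible test label $y$ of index $s$, average the signed cost over $y$ and $\varphi(y)$. For the prediction $a\in\mathcal S$ the result is $a_s$. For the prediction $(j,g)$ it is
$$h^{j,g}_s=g_s\,\xi^s_{ij}\,\mathbb I\{s\in U_i\cup U_j\}.$$
Each vector $h^{j,g}$ has at most $2cn$ nonzero entries.

*Ordinary learners.* Take $\lambda=1$. Given the sample, the expected signed cost of a special prediction is the average entry of $a$ or of $h^{j,g}$. For $a\in\mathcal S$ this is at least $-\gamma/2$, by (c).

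The entries of each $h^{j,g}$ are zeros and independent signs. So the sub-Gaussian maximal inequality and (3) give
$$\mathbb E\max\Bigl\{0,\ \max_{j,g}\Bigl(-\frac1n\sum_sh^{j,g}_s\Bigr)\Bigr\}\le\frac{\sqrt{4cn\ln K}}n\le40\sqrt c\,\gamma\le\frac\gamma2.$$
Any other prediction has expected cost at least $1-1/n$. Hence every learner has expected loss at least
$$\Bigl(1-\frac\gamma2\Bigr)\Bigl(\frac12-\frac\gamma2\Bigr)>\frac12-\gamma=z+\gamma.$$
Since $nN=\Omega(\ln k\ln K/\gamma^2)$, the first bound follows from (4).

*List learners.* Let $\mathcal H=\{h^{j,g}\}\cup\{0\}$. Let $\mathcal E'$ be the following event: for every sum of $T_1$ members of $\mathcal S\cup\{0\}$ and every sum of $T_2$ members of $\mathcal H$, there are at least $n/8$ coordinates where both sums are nonnegative.

Fix the members of both sums. The first sum is nonnegative in at least $n/3$ coordinates, by (c). Coordinate $s$ of the second sum is an odd function of $\xi^s$, so these coordinates are independent and symmetric. By Hoeffding's inequality, the pair fails with probability at most $e^{-n/96}$. By (a) and (3) there are at most $e^{n/500}$ pairs. Thus $\mathcal E'$ has probability $1-o(1)$. It depends only on revealed entries.

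Assume $\mathcal E'$, and let $\Lambda$ be any list of value at most $z+\gamma$. Some die $p$ has $\sigma(p,y)\le-2\gamma$ for all $y\in\Lambda$. Put
$$X=\sum_{a\in\mathcal S}p(a)\,a,\qquad X'=\sum_{j,g}p(j,g)\,h^{j,g}.$$
Let $y$ be a possible test label of index $s\notin U_i$. Then $\varphi(y)\ne y$, because $v_{1,i}$ is negated. So a prediction that is not special has nonnegative average signed cost on $y$ and $\varphi(y)$. Consequently,
$$\{y,\varphi(y)\}\subseteq\Lambda\quad\Longrightarrow\quad X_s+X'_s\le-2\gamma.\tag{5}$$

The vector $X$ is a convex combination of $\mathcal S\cup\{0\}$. Sampling from this combination and computing the variance shows that some average $\hat X$ of $T_1$ members satisfies
$$\|X-\hat X\|_2^2\le n/T_1\le\gamma^2n/100.$$
Likewise, some average $\hat X'$ of $T_2$ members of $\mathcal H$ satisfies
$$\|X'-\hat X'\|_2^2\le2cn/T_2\le\gamma^2n/100.$$
Each approximation errs by $\gamma$ or more in at most $n/100$ coordinates. By $\mathcal E'$, at least $n/8-n/50-cn\ge n/10$ indices $s\notin U_i$ therefore have $X_s+X'_s>-2\gamma$.

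For each such index, (5) shows that $\Lambda$ contains the test label with conditional probability at most $1/2$. So $\Lambda$ misses with probability at least $1/20$. Removing the conditioning, every list learner has expected error at least $\lambda/25$. Taking $\lambda=50\epsilon$ in (4) proves the second bound, and Lemma 7 completes the theorem. ∎

## 5 Noise and Multiple Objectives

This section proves Theorem C. In both upper bounds, $\gamma$ is rescaled by a constant at the end.

### 5.1 Noisy labels

*Lower bound.* Take a box on $d$ points with $V^{\mathcal N}_{J_i}>z+\gamma$. At each point, independently draw $(t_i,\nu_i)$ from an optimal strategy of the maximizer. Choose a concept with $f(x_i)=t_i$, label $x_i$ according to $\nu_i$, and let $\mathcal D$ be uniform on the points.

The expected excess loss is at least $V^{\mathcal N}_{J_i}$ at an unobserved point, and at least $-1$ at an observed one. Since $V^{\mathcal N}_{J_i}\le1$, the total exceeds $z+\gamma-2m/d$. So excess loss $z$ requires $m>\gamma d/2$.

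*Upper bound.* Let $\mathcal J$ consist of the sets of size at most $\lceil2\ln K/\gamma^2\rceil$ with $V^{\mathcal N}_J>z$. Singletons have value at most $0$, so they are not in $\mathcal J$. Lemma 4, with columns $(t,\nu)$ and $\rho=2$, shows that free lists have value at most $z+\gamma$.

Theorem 3 gives a learner for noiseless labels that outputs free lists with error $\gamma$ from $m_0=O(d^{\mathcal N}(z)\ln k\ln K/\gamma^3)$ examples. If $\mathcal J$ is empty, use the constant list $\mathcal Y$ instead.

We apply the reduction of Hopkins et al. (2022). Draw $m_0$ points, and run the list learner on each of their at most $k^{m_0}$ labelings by $\mathcal F$. Convert each output into a hypothesis, using the minimax dice for $V^{\mathcal N}$.

The run on the labeling by $f$ has excess loss at most $z+\gamma$ wherever its list contains $f(x)$, and at most $1$ elsewhere. Its expected excess loss is thus at most $z+2\gamma$. Select the empirically best hypothesis on $\lceil m_0\ln k/\gamma^2\rceil$ fresh examples. By the sub-Gaussian maximal inequality, this adds at most $\gamma$ in expectation. ∎

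### 5.2 Multi-objective losses

We use the standard guarantee for Hedge (Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $M$ experts, $T$ rounds, gains in $[0,1]$ and rate $\sqrt{8\ln M/T}$, the regret on every sequence is at most $\sqrt{T\ln M/2}$.

*Lower bound.* A learner that attains $\boldsymbol z$ attains every convex combination of the guarantees. Apply the first item of Theorem A to each combination.

*Upper bound.* As in Bressan et al. (2024), run Hedge over the objectives, here for $T=\lceil2\ln(2r)/\gamma^2\rceil$ rounds. In round $t$, with weights $\alpha_t$, apply Theorem A to the cost $\sum_i\alpha_{t,i}w_i$ on a fresh sample to obtain $h_t$. Draw one more example $(x,y)$, and give objective $i$ the gain $w_i(h_t(x),y)-z_i\in[-1,1]$.

The $\alpha_t$-weighted gain has expectation at most $\gamma$. The regret is at most $\sqrt{2T\ln r}\le\gamma T$. Hence the average of the $h_t$ has expected $w_i$-loss at most $z_i+2\gamma$ for every $i$. ∎

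## 6 Equivalence: Learning and Refuting Dice

This section proves the three items of Theorem D in order.

### 6.1 Boosting a refuter into a learner

The learner keeps a die $q_t(x)$ at every point and trains it with Hedge over the labels. Where the die has large risk, the refuter distinguishes it from the true label. Where it has small risk, its best response either predicts well or is itself a distinguisher.

> **Algorithm 2: Boosting a $z$-refuter with $n$ examples**
>
> Let $T=\lceil18n^2\ln k/\gamma^2\rceil$ and $\eta=\sqrt{8\ln k/T}$. For $t=1,\dots,T$:
>
> 1. Let $q_t(x)$ give $y$ probability proportional to $\exp(\eta\sum_{s<t}g_s(x,y))$. Let $h_t(x)$ minimize $w(\cdot,q_t(x))$, and let $H_t=\{x:V(q_t(x))\ge z\}$.
> 2. For $x\notin H_t$, set $g_t(x,y)=w(h_t(x),y)/(6n)$.
> 3. Draw $\lceil n/\gamma\rceil$ fresh examples. If fewer than $n$ fall in $H_t$, set $g_t=0$ on $H_t$ and end the round.
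> 4. Otherwise, let $(x_i,y_i)_{i\le n}$ be the first $n$ examples in $H_t$. Roll $y_i'\sim q_t(x_i)$ independently, draw $j\in[n]$ uniformly, and fix random coins for the refuter.
> 5. For $x\in H_t$, let $g_t(x,y)$ indicate that the refuter accepts the sequence $(x_i,y_i)_{i<j},\ (x,y),\ (x_i,y_i')_{i>j}$.
>
> Return $h_t$ for a uniformly random $t$.

Define the edge of round $t$ as
$$e_t=\mathbb E_{x\sim\mathcal D}\bigl[g_t(x,f(x))-\mathbb E_{y\sim q_t(x)}g_t(x,y)\bigr].$$
Condition on the earlier rounds, and let $p=\mathcal D(H_t)$.

Outside $H_t$ we have $w(h_t(x),q_t(x))<z$. So this part of the domain contributes at least $(L(h_t)-p-z)/(6n)$ to $e_t$.

If step 4 is reached, the points $x_i$ are i.i.d. from $\mathcal D$ conditioned on $H_t$. Let $\pi_j$ be the acceptance probability when the first $j$ such points carry true labels and the others carry rolled ones. The expected contribution of $H_t$ is then
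$$\frac pn\sum_{j=1}^n(\pi_j-\pi_{j-1})=\frac pn(\pi_n-\pi_0)\ge\frac p{3n}.$$
When $p\ge\gamma$, step 4 is reached with probability at least $1/2$, since a binomial median is at least the floor of the mean. So in every case $H_t$ contributes at least $(p-\gamma)/(6n)$ in expectation. Adding the two parts gives
$$\mathbb E e_t\ge\frac{\mathbb EL(h_t)-z-\gamma}{6n}.$$

Hedge's guarantee, applied at each $x$ to the expert $f(x)$, gives $\sum_te_t\le\sqrt{T\ln k/2}$. Therefore
$$\frac1T\sum_t\mathbb EL(h_t)\le z+\gamma+6n\sqrt{\frac{\ln k}{2T}}\le z+2\gamma.$$
The algorithm uses $T\lceil n/\gamma\rceil$ examples. At any given $x$, the dice $q_1(x),\dots,q_T(x)$ can be computed in order with at most $Tk$ refuter calls and $O(TkK)$ further operations. Rescaling $\gamma$ proves the first item. ∎

### 6.2 Turning a learner into a refuter

Let $T=\lceil4/\gamma^2\rceil$ and $n=6T^2(m+1)$. In each of $T$ rounds, draw $m+1$ indices independently and uniformly from $[n]$. Train on the first $m$ of the indexed examples, and record the cost on the last. Accept if the average cost is at most $z+\gamma/2$. If the learner fails on an inconsistent sample or exceeds its time bound, use a default prediction.

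On a consistent input, the recorded costs are independent with mean at most $z$. By Hoeffding's inequality, the refuter rejects with probability at most $e^{-2}$.

Now let the labels be rolled from dice of risk at least $z+\gamma$. With probability at least $5/6$, every test index differs from all other drawn indices. For such indices, each cost has conditional mean at least $z+\gamma$ given the earlier rounds. By Azuma's inequality, the refuter accepts with probability at most $1/6+e^{-2}<1/3$. ∎

### 6.3 Consistency refutes dice

Run Algorithm 1 with the family (2) for slack $\gamma/3$, and predict with the minimax die of each list. On a prefix that agrees with no concept, predict arbitrarily. Average over the algorithm's coins, so that each prediction is a die determined by the preceding labels. Choose $n\ge5/\gamma^2$ large enough for Theorem 3 with $\epsilon=\gamma/3$.

On every consistent sequence, the total cost is at most $n(z+2\gamma/3)$. Under dice of risk at least $z+\gamma$, each cost has conditional mean at least $z+\gamma$. By Azuma's inequality, the rolled labels are therefore consistent with probability at most $e^{-2n\gamma^2/9}<1/3$. ∎

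## A Related Work

**General costs.** The values $V_J$, lists of bounded value, and the reduction from several objectives to their convex combinations are due to Bressan et al. (2024). The qualitative characterization of attainable guarantees in the realizable setting is due to Bressan et al. (2025). Our contribution is the quantitative characterization and its tightness.

The closest quantitative result is that of Hanneke et al. (2026a), who study learning when each input has a set of at most $\ell$ correct answers. Their generalized Natarajan dimension is $d(0)$ for that cost. Using a counting argument and a transductive rule, they obtain a bound logarithmic in the number of answers, with a constant depending on $\ell$. They also treat countable label sets and weaker feedback, which we do not. Theorem A needs no bound like $\ell$, and it applies to every cost at every level.

**Particular costs.** For the 0-1 loss, the bounds in terms of the Natarajan dimension and $\log k$ go back to Natarajan (1989) and Ben-David et al. (1995). For that loss and for lists of a fixed size, the DS dimensions give sharper bounds that do not depend on $k$ (Brukhim et al., 2022; Charikar and Pabbaraju, 2023; Hanneke et al., 2026b; Pabbaraju, 2026). Aiyer et al. (2026) give bounds for the absolute loss at the optimal scale. Our results do not improve these specialized bounds.

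**Techniques.** Using the number of shattered sets as a potential for sequential prediction comes from the disambiguation argument of Alon et al. (2021). Algorithm 1 predicts from a single random box, so that its miss bound depends on the sides only through their number. Random sign matrices were used by Klein and Young (2015) to show that near-optimal strategies need large support. Lemmas 5 and 6 adapt that idea.

The equivalence of learning and refutation for binary labels is due to Vadhan (2017) and, in the agnostic case, to Kothari and Livni (2018). Algorithm 2 combines the hybrid argument used there with multiplicative updates of a conditional distribution, in the spirit of Vadhan and Zheng (2013). Learning from a yes/no consistency oracle was developed by Daskalakis and Golowich (2024) for classification and regression.
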